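\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\Var}{\mathbf{Var}}
\DeclareMathOperator{\re}{Re}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Gau}{\mathcal{G}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\Wis}{\mathrm{Wis}}
\newcommand{\Van}{\mathrm{Van}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\bG}{\bs{G}}
\newcommand{\bT}{\bs{T}}
\newcommand{\bX}{\bs{X}}
\newcommand{\bZ}{\bs{Z}}
\newcommand{\bSigma}{\bs{\Sigma}}
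\newcommand{\bGamma}{\bs{\Gamma}}

\title{Debiasing to all orders:\\ quantum local asymptotic normality above a noise floor of $d/n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given $n$ copies of a mixed state $\rho\in\C^{d\times d}$, the debiased Keyl's algorithm~\cite{PSW25} returns an estimate whose mean and variance behave as they would in a Gaussian model, provided that every eigenvalue of $\rho$ is raised by $O(d/n)$. Quantum local asymptotic normality says much more, namely that the copies themselves can be exchanged for a displaced Gaussian state. For mixed states, however, it is a limit theorem in which the dimension and the spectrum are held fixed.

We prove that this exchange is possible at finite $n$, with no dependence on spectral gaps or on the condition number. Let $\gamma=C(d+\log(1/\delta))/(\epsilon^2n)$, and suppose $\gamma\le1$. We give a channel which takes $n$ copies of \emph{any} state $\rho$ to within trace distance $\delta$ of a quantum Gaussian matrix with mean $\rho$ and a reported covariance parameter $\Sigma/n$, where $\Sigma\preceq(1+\epsilon)\rho+\gamma I$. We give a second channel which takes a Gaussian matrix with mean $\rho$ and covariance parameter $\Sigma/n$ to within $\delta$ of $\rho^{\otimes n}$ whenever $\rho\succeq(1+\epsilon)\Sigma+\gamma I$. For the second channel, the order $d/n$ of the floor $\gamma$ is optimal. We derive three applications.
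\begin{itemize}
\item[$\circ$] For states within a factor $1\pm\epsilon$ of a known full-rank state $\sigma$, the $n$-copy model and the Gaussian model simulate each other, up to a factor $1+O(\epsilon)$ in $n$, once $\gamma\le\epsilon\lambda_{\min}(\sigma)$.
\item[$\circ$] In quantum metrology, the Holevo bound is attained in distribution, up to a factor $1+O(\epsilon)$, once $\gamma$ is at most $\epsilon$ times the smallest nonzero eigenvalue of the probe state. This holds for every rank.
\item[$\circ$] For every linear map $\Phi$ preserving trace and Hermiticity, we convert copies of $\rho$ into copies of $\Phi(\rho)$ at a rate within $1+O(\epsilon)$ of the asymptotic optimum. This holds near any known $\sigma$ for which $\sigma$ and $\Phi(\sigma)$ both exceed the corresponding floors by a factor of $1/\epsilon$.
\end{itemize}
\end{abstract}

\tableofcontents

\part{Introduction}

\section{Introduction}

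In the \emph{Gaussian shift model}, one observes an unknown vector plus Gaussian noise of known covariance. It is the best understood model in statistics, and Le Cam's theory~\cite{LeC86} makes this understanding portable. If the data of some other model can be converted into a Gaussian shift and back again without knowing the parameter, then every algorithm and every lower bound passes from one model to the other.

The quantum version of this idea is called \emph{local asymptotic normality}. Kahn and Gu\c{t}\u{a}~\cite{KG09}, following work on qubits~\cite{GK06,HM08}, showed that $n$ copies of a mixed state $\rho\in\C^{d\times d}$ can be exchanged for a displaced Gaussian state. Their theorem fixes $d$, fixes a full-rank state with distinct eigenvalues, and sends $n\to\infty$ on a shrinking neighborhood of that state. Later works treat pure states in any dimension~\cite{BGN18} and low-rank states in fixed dimension~\cite{LN24}. These results do not cover mixed states in the regime of quantum learning theory, where $n$ is comparable to $d^2$ and the spectrum is arbitrary.

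Pelecanos, Spilecki, and Wright~\cite{PSW25} found a hint that the Gaussian picture survives in this regime. Their debiased Keyl's algorithm outputs a matrix $\widehat{\bs\rho}$ with $\E\widehat{\bs\rho}=\rho$, and their second moment formula implies that
\begin{equation}\label{eq:psw}
\Var[\tr(O\widehat{\bs\rho})]\le\frac2n\tr(\rho O^2)+\frac d{n^2}\tr(O^2)
\end{equation}
for every state $\rho$ and observable $O$. This is the variance one would get by measuring a Gaussian model in which $\rho$ has been raised by a ``noise floor'' of order $d/n$. But \eqref{eq:psw} describes only two moments of one measurement, and the factor of $2$ shows that this measurement can discard information.

We show that a floor of this order, together with a factor of $1+\epsilon$, suffices to make the \emph{entire input} Gaussian. To do so, we construct an estimator for $\rho$ whose value is a quantum system, and we correct its whole distribution rather than only its mean.

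\subsection{Gaussianizing tomography}

Throughout, $d\ge2$, $\epsilon\in(0,1/10]$, and $\delta\in(0,1/2)$. We write
\[
L=d+\log(1/\delta),\qquad \gamma_n=\frac{CL}{\epsilon^2n},
\]
where $C$ is a sufficiently large absolute constant. The phrase ``within $\delta$'' refers to trace distance, which is total variation distance for classical outputs.

\subsubsection{The diagonal and pure state cases}

If $\rho$ is diagonal with entries $\alpha_1,\dots,\alpha_d$, then the input is a histogram. After Poissonization, its normalized entries are independent, with means $\alpha_i$ and variances $\alpha_i/n$. So the Gaussian model should contain $d$ classical variables.

If $\rho$ is a pure state close to $\ket1$, then $\rho^{\otimes n}$ resembles a coherent state of $d-1$ bosonic modes, one for each direction in which $\rho$ can tilt. So the model must also contain observables which do not commute. The next definition includes both behaviors.

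\subsubsection{Gaussian matrices}

\begin{definition}[Gaussian matrix]
Let $\mu$ be Hermitian and let $\Sigma\succ0$. We write $\Gau(\mu,\Sigma)$ for the Gaussian state of a family of observables $X(O)$, linear in the Hermitian matrix $O$, in which $X(O)$ has mean $\tr(\mu O)$ and the ordered pair $X(O),X(O')$ has covariance $\tr(\Sigma OO')$.

Concretely, work in an eigenbasis of $\Sigma$ with eigenvalues $s_1\ge\dots\ge s_d$. Then $X(O)=\sum_{i,j}O_{ij}X_{ji}$, where $X_{ij}=X_{ji}^\dagger$ and the entries $X_{ji}$ with $i\le j$ are independent and have means $\mu_{ji}$.
\begin{enumerate}
\item If $s_i=s_j$, then $X_{ji}$ is a classical Gaussian of variance $s_i$. It is real if $i=j$ and complex otherwise.
\item If $s_i>s_j$, then $X_{ji}/\sqrt{s_i-s_j}$ is the annihilation operator of a mode. This mode is in a displaced thermal state with thermal photon number $s_j/(s_i-s_j)$.
\end{enumerate}
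\end{definition}

For example, $\Gau(\mu,s^2I)$ is the classical random matrix $\mu+s\bG$, where $\bG$ is drawn from the Gaussian unitary ensemble (GUE). For a state $\sigma$, the model $\Gau(\rho,\sigma/n)$ is the limit model of~\cite{KG09}, up to a change of coordinates and one extra variable $X(I)$ whose law does not depend on $\rho$.

\subsubsection{From copies to Gaussians and back}

Our first main result makes no assumption on the state and uses no prior knowledge of it.

\begin{theorem}[From copies to a Gaussian matrix]\label{thm:forward}
Suppose $\gamma_n\le1$. There is a channel whose output on $\rho^{\otimes n}$, for every state $\rho\in\C^{d\times d}$, is within $\delta$ of a state of the following form. A classical register holds a random matrix $\bSigma$ which always satisfies
\[
0\prec\bSigma\preceq(1+\epsilon)\rho+\gamma_nI,
\]
and, given $\bSigma$, the remaining system is in the state $\Gau(\rho,\bSigma/n)$.
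\end{theorem}

One can measure all the entries of a Gaussian matrix at the cost of doubling the variance. Doing so gives a classical estimator which, up to error $\delta$, is conditionally Gaussian with mean $\rho$ and
\[
\Var[\tr(O\widehat{\bs\rho})\mid\bSigma]\le\frac{2(1+\epsilon)}n\tr(\rho O^2)+\frac{2CL}{\epsilon^2n^2}\tr(O^2).
\]
This is a distributional form of~\eqref{eq:psw}. Our second main result says that if we do not measure, we can get the copies back.

\begin{theorem}[From a Gaussian matrix to copies]\label{thm:backward}
For every $\Sigma\succ0$ and every $n$, there is a channel which takes $\Gau(\rho,\Sigma/n)$ to within $\delta$ of $\rho^{\otimes n}$ for all states $\rho$ satisfying
\[
\rho\succeq(1+\epsilon)\Sigma+\gamma_nI.
\]
\end{theorem}

Theorem~\ref{thm:backward} does not reproduce states with eigenvalues below the floor. For such states it returns slightly depolarized copies, so we obtain a round trip for every input.

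\begin{corollary}[Round trip]\label{cor:round}
Suppose $p=3d\gamma_n<1$. There is a channel which, for every state $\rho$, takes the output of Theorem~\ref{thm:forward} to within $2\delta$ of $\lfloor(1-2\epsilon)n\rfloor$ copies of $(1-p)\rho+pI/d$.
\end{corollary}

For constant $\epsilon$ and $\delta=e^{-d}$, the noise rate is $O(d^2/n)$. This is the order of the regularization used for Bures distance tomography in~\cite{PSW25}. Note that the error is measured on the joint state of all the output copies.

\subsection{Application 1: local asymptotic normality at finite $n$}

\begin{theorem}[Equivalence]\label{thm:lan}
Let $\sigma$ be a full-rank state and let $n\ge CL/(\epsilon^3\lambda_{\min}(\sigma))$. There are channels, depending on $\sigma$ but not on $\rho$, which perform the following conversions to within $\delta$:
\begin{align*}
\rho^{\otimes n}&\longmapsto\Gau(\rho,(1+4\epsilon)\sigma/n)&&\text{for all states }\rho\preceq(1+\epsilon)\sigma,\\
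\Gau(\rho,(1-4\epsilon)\sigma/n)&\longmapsto\rho^{\otimes n}&&\text{for all states }\rho\succeq(1-\epsilon)\sigma.
\end{align*}
\end{theorem}

Consider any task on the states between $(1-\epsilon)\sigma$ and $(1+\epsilon)\sigma$, with classical or quantum output. Above the stated value of $n$, upper and lower bounds for the Gaussian version of the task carry over to copies, at the cost of a factor $1+O(\epsilon)$ in $n$ and an additive $\delta$ in the success probability. The neighborhood does not shrink with $n$. It can be located from $O(\epsilon n)$ further copies using the relative error bound of~\cite[Theorem 1.3]{PSTW26}.

If $\lambda_{\min}(\sigma)=\Omega(1/d)$ and $\delta=e^{-d}$, the threshold is $n=O(d^2/\epsilon^3)$, whatever the rest of the spectrum may be. This dependence on $d$ is necessary even to produce one copy.

\begin{proposition}[The floor is necessary]\label{prop:floor}
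Let $d$ be sufficiently large. Suppose a channel takes $\rho+s\bG$ to within $1/100$ of $\rho$ for all states with $\frac1{2d}I\preceq\rho\preceq\frac3{2d}I$. Then $s^2\le25/d^3$.
\end{proposition}

To compare this with Theorem~\ref{thm:backward}, take $\Sigma=I/(4d)$ and $n$ just below $d^2/100$. The conversion is then impossible, although a floor of $1/(5d)$ would allow all of these states. Hence $\gamma_n$ cannot be replaced by $o(d)/n$ in that theorem.

\subsection{Application 2: quantum metrology}

Let $\rho_\vartheta$ be a smooth family of states, and let $\rho_*$ be its value at an interior parameter $\vartheta^*\in\mathbb R^m$. Call a real symmetric matrix $V$ \emph{feasible} if there are observables $O_1,\dots,O_m$ such that
\[
\tr(\rho_*O_i)=0,\qquad \tr(O_i\,\partial_j\rho_\vartheta)\big|_{\vartheta=\vartheta^*}=\delta_{ij},\qquad V\succeq[\tr(\rho_*O_iO_j)]_{i,j}.
\]
The Holevo bound for a cost matrix $W$ is the infimum of $\tr(WV)$ over feasible $V$~\cite{Hol11}. It is attainable in the limit $n\to\infty$~\cite{KG09,YFG13,YCH19}. Suppose $\rho_*$ has rank $r$ and smallest nonzero eigenvalue $\alpha$. Then the estimator of~\cite{PSW25} comes within a factor $2(1+\epsilon)$ of this bound with $O(r/(\epsilon\alpha))$ copies. We remove the factor of $2$.

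\begin{theorem}[The Holevo bound at finite $n$]\label{thm:holevo}
Let $V$ be feasible and let $n\ge CL/(\epsilon^3\alpha)$. There is a measurement whose outcome on $\rho_\vartheta^{\otimes n}$, whenever $\|\rho_\vartheta-\rho_*\|_\infty\le\epsilon\alpha$, is within $\delta$ of a Gaussian vector with mean $\vartheta+O(\|\vartheta-\vartheta^*\|^2)$ and covariance $(1+7\epsilon)V/n$. The constant in the mean depends on the family and the observables, but not on $n$.
\end{theorem}

For constant $\epsilon$ and $\delta$ and for $\alpha=\Omega(1/r)$, this takes $O(rd)$ copies. Unlike the result of~\cite{PSW25}, our guarantee concerns the distribution of the outcome rather than its exact moments, and our threshold contains $d$ in place of $r$.

\subsection{Application 3: converting copies of one state into copies of another}

Let $\Phi$ be a linear map on $\C^{d\times d}$ which preserves trace and Hermiticity, but need not be positive. How many copies of $\rho$ does it take to make $n$ copies of $\Phi(\rho)$? For qubits, Bowles, Gu\c{t}\u{a}, and Adesso~\cite{BGA11} and Kazi and Marvian~\cite{KM26} studied the asymptotic cost of changing the length of the Bloch vector. The latter work also treats measure-and-prepare conversions.

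Suppose that $\sigma$ and $\tau=\Phi(\sigma)$ are full-rank states. Define $\Phi^*$ by $\tr(\Phi(A)Q)=\tr(A\Phi^*(Q))$, and set
\[
\mathrm{cost}(\Phi,\sigma)=\max\left\{\frac{\tr(\sigma\,\Phi^*(Q)^\dagger\Phi^*(Q))}{\tr(\tau Q^\dagger Q)}\;:\;0\ne Q\in\C^{d\times d},\ \tr(\tau Q)=0\right\}.
\]

\begin{theorem}[Optimal conversion]\label{thm:convert}
Suppose that $n\ge CL/(\epsilon^3\lambda_{\min}(\tau))$, that $N\ge CL/(\epsilon^3\lambda_{\min}(\sigma))$, and that
\[
N\ge(1+14\epsilon)\cdot\mathrm{cost}(\Phi,\sigma)\cdot n.
\]
Then there is a channel which takes $\rho^{\otimes N}$ to within $2\delta$ of $\Phi(\rho)^{\otimes n}$ for all states with $\rho\preceq(1+\epsilon)\sigma$ and $\Phi(\rho)\succeq(1-\epsilon)\tau$.

Conversely, fix $\Phi$ and $\sigma$. Any sequence of such conversions whose error tends to zero as $n\to\infty$, uniformly on a neighborhood of $\sigma$, has $\liminf N/n\ge\mathrm{cost}(\Phi,\sigma)$.
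\end{theorem}

For example, transposition costs $\lambda_{\max}(\sigma)/\lambda_{\min}(\sigma)$ input copies per output copy. Undoing depolarizing noise of rate $p$ costs $\lambda_{\min}(\sigma)/((1-p)^2\lambda_{\min}(\tau))$.

\subsection{Technical overview}

\paragraph{Linearizing a purification.}
Take a Poisson number of copies with mean $t$, and apply the random purification channel~\cite{TWZ25}, which was first used for tomography in~\cite{PSTW25}. The result is exactly a coherent state $\ket B$, where $B$ is an unknown matrix with $BB^\dagger=t\rho$. Following Le Cam's sample-splitting idea, we spend a small part of this state on a rough estimate $B_0$. Writing $Z=B-B_0$, we have
\begin{equation}\label{eq:expand}
BB^\dagger=(BB_0^\dagger+B_0B^\dagger-B_0B_0^\dagger)+ZZ^\dagger.
\end{equation}
The first term is affine in $B$, so linear optics turns $\ket B$ into a Gaussian matrix with this mean and with covariance parameter $B_0B_0^\dagger\approx t\rho$. The bias $ZZ^\dagger$ is too large to ignore. Its Frobenius norm has order $d^{3/2}$, whereas the noise in each entry may be only $\sqrt{n/d}$.

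However, the size of $Z$ has nothing to do with the spectrum of $\rho$. We can therefore afford to measure a second small part of the state and to estimate $ZZ^\dagger$ classically. A large constant-factor loss in this step affects only the floor. The reverse direction is similar: we lift the Gaussian matrix to a coherent state, count its photons, and cancel the unwanted $ZZ^\dagger$ by mixing in copies prepared from classical data.

\paragraph{Debiasing to all orders.}
The estimate of $ZZ^\dagger$ must have an error which is nearly a GUE matrix in total variation distance, in $d^2$ dimensions. We obtain it by passing through the Wishart distribution. To simulate a density which depends on an unknown parameter, we write down an unbiased estimator of that density and sample from it. Such an estimator is a signed function in general. Signed kernels of this kind are also used by Lou, Bresler, and Pananjady~\cite{LBP24} for reductions between classical models. In our case the sign is governed by a determinant of Hermite polynomials, which is positive on an explicit cone of matrices. A martingale argument then bounds the error by the probability that an extreme eigenvalue is atypical. Finally, the product $ZZ^\dagger$ appears as a Schur complement when we keep one block of a Wishart matrix.

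\subsection{Open problems}

\begin{enumerate}
\item \textbf{(Below the floor)} Can Theorem~\ref{thm:backward} be extended to exactly rank-$r$ states with $n=O(rd)$ and no depolarizing noise, using a Gaussian model with pure modes?
\item \textbf{(A smaller floor)} The formula of~\cite{PSW25} gives~\eqref{eq:psw} with $\min\{r,2\sqrt n\}$ in place of $d$. Is a similar improvement possible in Theorem~\ref{thm:forward}?
\item \textbf{(Efficiency)} We do not bound the running time of our channels. Can they be implemented in time polynomial in $n$ and $d$?
\end{enumerate}

\subsection{Paper organization}

Part~I ends with preliminaries. Part~II derives the applications from Theorems~\ref{thm:forward} and~\ref{thm:backward}. Part~III develops the conversions involving Wishart matrices, and Part~IV uses them to prove the two main theorems.

\section{Preliminaries}

Random variables are set in boldface, and we drop the boldface after fixing their values. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Frobenius norm. Channels may have classical, quantum, or hybrid inputs and outputs.

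If a positive operator or measure of mass at least $1-\delta$ lies below two states, then these states are within $\delta$ of each other. Dividing $\delta$ by a constant multiplies $L$ by at most a constant, so it suffices to prove our main theorems with error $O(\delta)$. Whenever a step of an algorithm fails or is undefined, the output is arbitrary.

\subsection{Random matrices}

We equip the Hermitian matrices with the inner product $\tr(XY)$. A GUE matrix $\bG$ is a standard Gaussian in this space, and $\bG_t$ denotes standard Brownian motion in it. A \emph{Ginibre matrix} $\bGamma$ has independent complex Gaussian entries with $\E|\bGamma_{ij}|^2=1$.

\begin{definition}[Wishart distribution]
For $\theta\succ0$ and an integer $a\ge d$, let $\Wis_a(\theta)$ be the law of $\theta^{-1/2}\bGamma\bGamma^\dagger\theta^{-1/2}$, where $\bGamma$ is $d\times a$. Its density on $T\succ0$ is
\[
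w_\theta(T)=c_a\det(\theta)^a\det(T)^{a-d}e^{-\tr(\theta T)},
\]
where $c_a$ does not depend on $\theta$.
\end{definition}

Thus $\theta$ is the \emph{inverse} covariance of the columns. If $\bT\sim\Wis_a(\theta)$, then $\bT/s\sim\Wis_a(s\theta)$ for $s>0$. A principal block of $\bT$ is again Wishart, and its parameter is the corresponding Schur complement of $\theta$.

The following bounds are standard net arguments~\cite[Chapter 4]{Ver18}. Item (b) also uses the reflection principle.

\begin{fact}\label{fact:tails}
There is an absolute constant $C_0\ge1$ such that each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] $\|\bs M\|\le C_0\sqrt{vL}$, if $\bs M$ is a centered Gaussian $d\times d$ matrix with $\Var[\re\tr(P^\dagger\bs M)]\le v\|P\|_2^2$ for all $P$.
\item[(b)] $\sup_{t\le1}\|\bG_t\|\le C_0\sqrt L$.
\item[(c)] $\bT\succeq\frac a2\theta^{-1}$, if $\bT\sim\Wis_a(\theta)$ and $a\ge C_0L$.
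\end{enumerate}
\end{fact}

\subsection{Gaussian states}

Consider observables $Y(e)$ which are linear in a label $e$ from a finite-dimensional real vector space. A Gaussian state is specified by a linear mean $m(e)$ and a complex covariance $K(e,e')$, through
\[
[Y(e),Y(e')]=2i\operatorname{Im}K(e,e'),\qquad \langle e^{iY(e)}\rangle=e^{im(e)-K(e,e)/2}.
\]
In a basis of labels, $K$ can be any positive semidefinite Hermitian matrix. If $K$ is real, the state is a classical Gaussian vector. See~\cite{Hol11,DW23} for background on the following fact.

\begin{fact}\label{fact:gauss}
\begin{enumerate}
\item[(a)] Let $M$ be a linear map from a new space of labels to the old one, let $m_0$ be a fixed mean, and suppose $K'\succeq K(M\cdot,M\cdot)$. Then one channel takes the Gaussian state $(m,K)$ to the Gaussian state $(m\circ M+m_0,K')$ for all $m$.
\item[(b)] If the mean is drawn from a classical Gaussian with real covariance $K_0$, then the averaged state is Gaussian with covariance $K+K_0$.
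\end{enumerate}
\end{fact}

The channel in (a) prepares an independent Gaussian system $Y'$ with mean $m_0$ and covariance $K'-K(M\cdot,M\cdot)$, and keeps the observables $Y(Me)+Y'(e)$.

For $\Gau(\mu,\Sigma)$, the quadratic form of $K$ on a complex combination $Q$ of labels is $\tr(\Sigma Q^\dagger Q)$. So Fact~\ref{fact:gauss}(a) lets us shift and rescale a Gaussian matrix, and replace $\Sigma$ by any known $\Sigma'\succeq\Sigma$. It also gives two more operations.
\begin{itemize}
\item[$\circ$] \emph{Splitting.} For $\eta>0$, we can produce $\Gau(\mu,(1+\eta)\Sigma)\otimes\Gau(\mu,(1+1/\eta)\Sigma)$. This is because $\mathrm{diag}(1+\eta,1+1/\eta)$ dominates the all-ones matrix.
\item[$\circ$] \emph{Measuring.} Taking $K'=K+\overline K$ gives a classical Gaussian matrix $\widehat{\bs\mu}$ with mean $\mu$ and $\Var[\tr(O\widehat{\bs\mu})]=2\tr(\Sigma O^2)$.
\end{itemize}

For $B\in\C^{d\times d}$, let $\ket B$ be the coherent state of $d^2$ modes $a_{ij}$ with amplitudes $B_{ij}$. It is Gaussian: the observables $Y(P)=\sum_{i,j}(\overline{P_{ij}}a_{ij}+P_{ij}a_{ij}^\dagger)$, for $P\in\C^{d\times d}$, have
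\begin{equation}\label{eq:coherent}
m(P)=2\re\tr(P^\dagger B),\qquad K(P,P')=\tr(P^\dagger P').
\end{equation}
Beam splitters take $\ket{\sqrt{s+s'}B}$ to $\ket{\sqrt sB}\ket{\sqrt{s'}B}$. Heterodyne measurement of $\ket B$ returns $B+\bGamma$.

\subsection{Poisson states}

\begin{definition}[Poisson state]
For $\theta\succeq0$, let $\Poi(\theta)=e^{-\tr\theta}\bigoplus_{k\ge0}\theta^{\otimes k}/k!$. It consists of a Poisson number of copies of $\theta/\tr\theta$, with mean $\tr\theta$.
\end{definition}

\begin{fact}\label{fact:poisson}
Each of the following is performed exactly by a channel which does not depend on the matrices involved.
\begin{enumerate}
\item[(a)] $\Poi(\theta)\otimes\Poi(\theta')\mapsto\Poi(\theta+\theta')$.
\item[(b)] $\ket B\mapsto\Poi(BB^\dagger)$.
\item[(c)] $\Poi(\theta)\mapsto$ the mixture of the states $\ket{\sqrt\theta\,\bs U}$ over a Haar random unitary $\bs U$.
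\end{enumerate}
\end{fact}

\begin{proof}
For (a), concatenate the registers and permute them at random. For (b), write $\ket B=e^{-\|B\|_2^2/2}\bigoplus_k\mathrm{vec}(B)^{\otimes k}/\sqrt{k!}$, where $\mathrm{vec}(B)\in\C^d\otimes\C^d$. Measure $k$ and discard the second half of each tensor factor.

For (c), we use the random purification channel~\cite{TWZ25}, \cite[Theorem 1.1]{PSTW25}. For every state $\rho$, it takes $\rho^{\otimes k}$ to the mixture of $\mathrm{vec}(\sqrt\rho\,\bs U)^{\otimes k}$. Apply it for each $k$. This gives the claimed mixture, in which the random global phase of $\bs U$ removes all coherence between different values of $k$.
\end{proof}

\subsection{Representation theory}

We use the notation of~\cite[Sections 2 and 3]{PSW25}. For a partition $\lambda\vdash k$ with at most $d$ rows, $\nu_\lambda$ is the corresponding irreducible representation of the general linear group, and $s_\lambda$ is its character. The projector onto the $\lambda$-subspace of $(\C^d)^{\otimes k}$ is $\Pi_\lambda$. On this subspace, $A^{\otimes k}$ acts as $I_{\dim(\lambda)}\otimes\nu_\lambda(A)$. The diagonal entry of $\nu_\lambda(A)$ at the highest weight vector is
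\begin{equation}\label{eq:keyl}
\prod_{i=1}^d\mathrm{pm}_i(A)^{\lambda_i-\lambda_{i+1}},
\end{equation}
where $\mathrm{pm}_i$ is the $i$-th leading principal minor and $\lambda_{d+1}=0$~\cite{Key06}.

For an integer $b\ge\lambda_1$, set $[b]_\lambda=\prod_{(i,j)\in\lambda}(b+i-j)>0$. By the hook-content formula, $\dim(\lambda)[b]_\lambda/k!=s_{\lambda'}(I_b)$, where $\lambda'$ is the transposed diagram. The dual Cauchy identity~\cite[Theorem 7.14.3]{Sta99} therefore reads
\begin{equation}\label{eq:cauchy}
\sum_{\lambda:\,\lambda_1\le b}\frac{\dim(\lambda)[b]_\lambda}{|\lambda|!}\,s_\lambda(A)=\det(I+A)^b.
\end{equation}

\part{Applications}

\section{Local asymptotic normality at finite $n$}

\begin{proof}[Proof of Corollary~\ref{cor:round}]
Let $n'=\lfloor(1-2\epsilon)n\rfloor\ge n/2$ and $\rho'=(1-p)\rho+pI/d$. Rescaling and shifting take $\Gau(\rho,\Sigma/n)$ to $\Gau(\rho',\Sigma'/n')$, where $\Sigma'=(1-p)^2(n'/n)\Sigma$. Since $(1+\epsilon)^2(1-2\epsilon)\le1$ and $\gamma_{n'}\le2\gamma_n$,
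\[
(1+\epsilon)\Sigma'+\gamma_{n'}I\preceq(1-p)\rho+3\gamma_nI=\rho'.
\]
Now apply Theorem~\ref{thm:backward}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lan}]
The assumption on $n$ says that $\gamma_nI\preceq\epsilon\sigma$. In the first conversion, Theorem~\ref{thm:forward} gives $\bSigma\preceq((1+\epsilon)^2+\epsilon)\sigma\preceq(1+4\epsilon)\sigma$, and we raise the covariance parameter to this upper bound. In the second conversion, Theorem~\ref{thm:backward} applies because $(1+\epsilon)(1-4\epsilon)+\epsilon\le1-\epsilon$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:floor}]
Let $\bs H$ be the traceless part of a GUE matrix, let $\kappa=1/(6d^{3/2})$, and put $\bs\rho=I/d+\kappa\bs H$. Let $\omega_{\bX}$ be the state which the channel prepares on input $\bX=\bs\rho+s\bG$.

Recall that $\|\bs H\|$ has mean $(2+o(1))\sqrt d$ and Gaussian tails. When $\|\bs H\|\le3\sqrt d$, the matrix $\bs\rho$ is one of the allowed states, and so
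\[
\E[\tr(\bs H\omega_{\bX})\mid\bs H]\ge\kappa\tr(\bs H^2)-\tfrac6{100}\sqrt d.
\]
The complementary event contributes $o(1)$ to all expectations. Hence $\E\tr(\bs H\omega_{\bX})\ge\sqrt d/10$ for large $d$.

On the other hand, $\E[\bs H\mid\bX]$ has the law of $\kappa\bs H/\sqrt{\kappa^2+s^2}$. It follows that
\[
\E\tr(\bs H\omega_{\bX})\le\E\big\|\E[\bs H\mid\bX]\big\|\le3\sqrt d\,\kappa/s.
\]
Thus $s\le30\kappa=5/d^{3/2}$.
\end{proof}

\section{Quantum metrology}

\begin{proof}[Proof of Theorem~\ref{thm:holevo}]
Let $\Pi$ project onto the kernel of $\rho_*$. The matrix $\Pi\rho_\vartheta\Pi$ is positive semidefinite and vanishes at the interior point $\vartheta^*$, so its first derivatives vanish there. Subtracting $\Pi O_i\Pi$ from $O_i$ therefore preserves all three feasibility conditions, and we may assume $\Pi O_i\Pi=0$.

Let $z\in\C^m$ and $Q=\sum_iz_iO_i$. Since $V$ is real, both $\tr(\rho_*Q^\dagger Q)$ and $\tr(\rho_*QQ^\dagger)$ are at most $z^\dagger Vz$. Expanding in an eigenbasis of $\rho_*$ and using $\Pi Q\Pi=0$, we get
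\[
\alpha\tr(Q^\dagger Q)\le\tr(\rho_*Q^\dagger Q)+\tr(\rho_*QQ^\dagger)\le2z^\dagger Vz.
\]
Now apply Theorem~\ref{thm:forward} to $\rho_\vartheta^{\otimes n}$. As $\gamma_n\le\epsilon\alpha$, we have $\bSigma\preceq(1+\epsilon)\rho_*+3\epsilon\alpha I$. Consequently $\tr(\bSigma Q^\dagger Q)\le(1+7\epsilon)z^\dagger Vz$.

By Fact~\ref{fact:gauss}(a), we can output a classical Gaussian vector with covariance $(1+7\epsilon)V/n$ whose $i$-th mean is $\vartheta_i^*+\tr(\rho_\vartheta O_i)$. By feasibility, this mean agrees with $\vartheta_i$ to first order.
\end{proof}

\section{Converting copies of one state into copies of another}

The lower bound below combines the right logarithmic derivative bound~\cite{YL73} with the van Trees inequality~\cite{GL95}. Marvian~\cite{Mar20} used the same Fisher information to bound distillation rates.

\begin{proof}[Proof of Theorem~\ref{thm:convert}]
For the upper bound, use Theorem~\ref{thm:lan} to obtain $\Gau(\rho,(1+4\epsilon)\sigma/N)$. Write $Q_0=Q-\tr(\tau Q)I$, and consider the observables $X(\Phi^*(O_0))+\tr(\tau O)$. They have means $\tr(\Phi(\rho)O)$. Their covariance form on a complex combination $Q$ is
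\[
\frac{1+4\epsilon}N\tr(\sigma\Phi^*(Q_0)^\dagger\Phi^*(Q_0))\le\frac{1-4\epsilon}n\tr(\tau Q_0^\dagger Q_0)\le\frac{1-4\epsilon}n\tr(\tau Q^\dagger Q).
\]
So Fact~\ref{fact:gauss}(a) produces $\Gau(\Phi(\rho),(1-4\epsilon)\tau/n)$, and Theorem~\ref{thm:lan} turns this into copies.

For the lower bound, we may assume that the cost is positive. Let $Q$ attain it, and put
\[
Q'=\Phi^*(Q),\qquad v_{\mathrm{in}}=\tr(\sigma Q'^\dagger Q'),\qquad v_{\mathrm{out}}=\tr(\tau Q^\dagger Q),\qquad F=\sigma Q'^\dagger/v_{\mathrm{in}}.
\]
Then $\tr F=0$, $\tr(FQ')=1$, and $\tr(F^\dagger\sigma^{-1}F)=1/v_{\mathrm{in}}$. For small $z\in\C$, consider the state $\rho_z=\sigma+zF+\bar zF^\dagger$ and the function $g(z)=\tr(\rho_zQ')$, which has $\partial_zg=1$. Let $\pi$ be a fixed smooth bump density, rescaled to the disc $|z|\le K/\sqrt n$. Then $\int|\partial_z\pi|^2/\pi=O(n/K^2)$.

For any operator $Y$, integration by parts gives $\int\tr((Y-g)\,\partial_z(\pi\rho_z^{\otimes N}))=1$. We have $\partial_z(\pi\rho_z^{\otimes N})=\pi\rho_z^{\otimes N}S_z$, where $S_z$ is $\partial_z\log\pi$ plus the sum of $\rho_z^{-1}F$ over the $N$ registers. The cross terms in $\tr(S_z^\dagger\rho_z^{\otimes N}S_z)$ vanish because $\tr F=0$. By Cauchy--Schwarz,
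\begin{equation}\label{eq:vantrees}
\int\pi\,\tr\big(\rho_z^{\otimes N}(Y-g)^\dagger(Y-g)\big)\ge\Big((1+o(1))\frac N{v_{\mathrm{in}}}+O\Big(\frac n{K^2}\Big)\Big)^{-1}.
\end{equation}

Let $\Lambda$ be the conversion channel, let $A$ be the average of $Q$ over the $n$ output registers, and let $\Pi$ be the spectral projector onto $A^\dagger A\le J/n$. Choose $Y=\Lambda^*(A\Pi)$. By the Kadison--Schwarz inequality, the trace in~\eqref{eq:vantrees} is at most the expectation of $(A\Pi-g)^\dagger(A\Pi-g)$ in the state $\Lambda(\rho_z^{\otimes N})$. For fixed $J$ and $K$, this operator has norm $O(1/n)$. We may therefore replace the state by $\omega=\Phi(\rho_z)^{\otimes n}$ at a cost of $o(1/n)$. By independence of the registers,
\[
\|(A-g)\sqrt\omega\|_2^2=\frac{v_{\mathrm{out}}+o(1)}n,\qquad
\|A(I-\Pi)\sqrt\omega\|_2^2\le\frac nJ\tr(\omega(A^\dagger A)^2)=O_K\Big(\frac1{Jn}\Big).
\]
So the left side of~\eqref{eq:vantrees} is at most $(\sqrt{v_{\mathrm{out}}}+O_K(J^{-1/2})+o(1))^2/n$. Sending $n$, then $J$, and then $K$ to infinity gives $\liminf N/n\ge v_{\mathrm{in}}/v_{\mathrm{out}}$.
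\end{proof}

\paragraph{The two examples.}
For transposition, $\|\Phi^*(Q)\|_2=\|Q\|_2$, so the ratio defining the cost is at most $\lambda_{\max}(\sigma)/\lambda_{\min}(\sigma)$. For the inverse of depolarizing noise, $\Phi^*(Q)=(Q-\tr(\sigma Q)I)/(1-p)$ whenever $\tr(\tau Q)=0$. The stated value is then an upper bound because $\sigma\preceq(\lambda_{\min}(\sigma)/\lambda_{\min}(\tau))\tau$. In both cases, equality holds for $Q=uv^\dagger$, where $u$ and $v$ are orthonormal top and bottom eigenvectors of $\tau$.

\part{Gaussian, Wishart, and Poisson matrices}

\section{Hermite determinants}

For an integer $b\ge1$ and $t\ge0$, define a polynomial on Hermitian matrices by
\[
h_t^b(X)=\E\det(X+i\sqrt t\,\bG)^b.
\]
This is the unbiased estimator of $\det(\theta)^b$ from the observation $X=\theta+\bG_t$. More generally, if $F$ is a polynomial times the exponential of a linear function, then $u_t(X)=\E F(X+i\sqrt t\,\bG)$ solves the backward heat equation $\partial_tu+\frac12\nabla^2u=0$, and $u_t(\theta+\bG_t)$ is a martingale. For polynomials $F$, we also have the Gaussian shift identity
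\begin{equation}\label{eq:shift}
\E[F(\bG)e^{-i\tr(A\bG)}]=e^{-\tr(A^2)/2}\,\E F(\bG-iA).
\end{equation}

Let $\det(\partial)$ be the constant-coefficient differential operator which multiplies $e^{\tr(AX)}$ by $\det(A)$. Write $\phi(X)=e^{-\tr(X^2)/2}=\E e^{-i\tr(X\bG)}$. Differentiating under the expectation and using~\eqref{eq:shift} gives
\begin{equation}\label{eq:rodrigues}
\det(-\partial)^b\phi=h_1^b\,\phi.
\end{equation}

The next lemma supplies the positivity that we need. It is the classical formula for products of characteristic polynomials~\cite{BH00}, applied to a quadrature measure.

\begin{lemma}\label{lem:hermite}
There is a random vector $\bs y$, taking finitely many values in $(-2\sqrt{b+d},2\sqrt{b+d})^b$, such that for all $X$ and $t$,
\[
h_t^b(X)=\E\prod_{l=1}^b\det(X-\sqrt t\,\bs y_lI).
\]
In particular, $h_t^b(X)>0$ when $t\le1$ and $X\succeq2\sqrt{b+d}\,I$.
\end{lemma}

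\begin{proof}
By homogeneity and unitary invariance, we may take $t=1$ and $X=\mathrm{diag}(x_1,\dots,x_d)$. Let $\He_k$ be the monic Hermite polynomials, and let $\Van(x)=\det[\He_{k-1}(x_j)]_{j,k}$ be the Vandermonde determinant. Harish-Chandra's radial part formula~\cite[Theorem 1]{HC57} states that, for a smooth unitarily invariant function $f$,
\[
\Van(x)\cdot(\det(\partial)f)(\mathrm{diag}\,x)=\partial_{x_1}\cdots\partial_{x_d}\big(\Van(x)f(\mathrm{diag}\,x)\big).
\]
Minus the derivative of $\He_k(x)e^{-x^2/2}$ is $\He_{k+1}(x)e^{-x^2/2}$. Hence~\eqref{eq:rodrigues} gives
\begin{equation}\label{eq:hermitedet}
\Van(x)\,h_1^b(X)=\det[\He_{b+k-1}(x_j)]_{j,k=1}^d.
\end{equation}

Let $\nu$ be the Gauss quadrature measure with $b+d$ nodes for the standard normal distribution. It has positive weights and integrates polynomials of degree less than $2(b+d)$ exactly. Its nodes are the eigenvalues of the tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{b+d-1}$. They are therefore smaller than $2\sqrt{b+d}$ in absolute value. Let $\bs y$ have law proportional to $\Van(y)^2\nu^{\otimes b}(dy)$.

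Write $\Van(y,x)=\Van(y)\Van(x)\prod_{j,l}(x_j-y_l)$ as the determinant of $\He_0,\dots,\He_{b+d-1}$ evaluated at the points $y,x$. By antisymmetry, and then by orthogonality,
\[
\int\Van(y)\Van(y,x)\,d\nu^{\otimes b}=b!\int\prod_{l=1}^b\He_{l-1}(y_l)\,\Van(y,x)\,d\nu^{\otimes b}=b!\prod_{l=1}^b(l-1)!\cdot\det[\He_{b+k-1}(x_j)].
\]
The same calculation gives $\int\Van(y)^2d\nu^{\otimes b}=b!\prod_l(l-1)!$. Divide the two identities and compare with~\eqref{eq:hermitedet}.
\end{proof}

\section{Three conversions}

None of the channels in this section depends on the unknown matrix $\theta$.

\subsection{From GUE to Wishart}

\begin{lemma}\label{lem:gw}
Let $a\ge d$. There is a channel which takes $\theta+\bG$ to within $\delta$ of $\Wis_a(\theta)$ for all $\theta\succ(2\sqrt{a+d}+C_0\sqrt L)I$.
\end{lemma}

\begin{proof}
For $T\succ0$, define
\begin{align*}
k_t(X,T)&=c_a\det(T)^{a-d}\,\E\big[\det(X+i\sqrt t\,\bG)^ae^{-\tr(T(X+i\sqrt t\,\bG))}\big]\\
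&=c_a\det(T)^{a-d}\,e^{-\tr(XT)-t\tr(T^2)/2}\,h_t^a(X+tT),
\end{align*}
where the second line follows from~\eqref{eq:shift}. Let $\calU=\{X\succ2\sqrt{a+d}\,I\}$. By Lemma~\ref{lem:hermite}, $k_t(X,T)\ge0$ for $t\le1$ and $X$ in the closure of $\calU$.

We claim that $k_1(X,\cdot)$ integrates to $1$. This is an instance of G\aa rding's Riesz integral~\cite{Gar47}. The function $u(T)=c_a\det(T)^{a-d}1[T\succ0]$ has Laplace transform $\det(\theta)^{-a}$. So the tempered distribution $\det(\partial)^au$ has Laplace transform $1$, and it is the point mass at zero. By~\eqref{eq:rodrigues},
\[
\int k_1(X,T)\,dT=\frac1{\phi(X)}\int u(T)\,(\det(-\partial)^a\phi)(X+T)\,dT=1.
\]
On input $X\in\calU$, our channel samples from the density $k_1(X,\cdot)$.

To analyze it, view the input as the endpoint of $\bX_t=\theta+\bG_t$. Let $\bs\tau$ be the exit time of this path from $\calU$. For fixed $T$, the process $k_t(\bX_t,T)$ is a martingale which starts at $w_\theta(T)$ and is nonnegative up to time $\min\{\bs\tau,1\}$. Optional stopping gives
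\[
w_\theta(T)\ge\E\big[1[\bs\tau>1]\,k_1(\bX_1,T)\big].
\]
The right side also lies below the law of our output. Its total mass is $\Pr[\bs\tau>1]$, which is at least $1-\delta$ by Fact~\ref{fact:tails}(b).
\end{proof}

\subsection{From Wishart to GUE}

\begin{lemma}\label{lem:wg}
Let $C_1=\max\{5,C_0^2\}$, and let $b\ge C_1L$ be an integer. There is a channel which takes $\Wis_{b+d}(\theta)$ to within $4\delta$ of $\theta+\bG$ for all $0\prec\theta\preceq\frac{\sqrt b}{126}I$.
\end{lemma}

\begin{proof}
Write $h_t=h_t^b$ and $\calU=\{X\succ3\sqrt b\,I\}$, and note that $3\sqrt b\ge2\sqrt{b+d}$. On input $\bT$, run the diffusion
\[
d\bX_t=\nabla\log h_t(\bX_t)\,dt+d\bG_t,\qquad \bX_0=\bT.
\]
We say that it \emph{survives} if it lies in $\calU$ for all $t\in[0,1]$. In this case we output $\bX_1-\bT$.

\paragraph{Step 1: survival is likely.}
By Lemma~\ref{lem:hermite}, the drift is a convex combination of the matrices $\sum_l(X-\sqrt t\,y_lI)^{-1}$. It is thus bounded and positive semidefinite on $\calU$, and so $\bX_t\succeq\bT+\bG_t$ until the path exits. By Fact~\ref{fact:tails}, except with probability $2\delta$ we have $\bT\succeq63\sqrt b\,I$ and $\sup_{t\le1}\|\bG_t\|\le\sqrt b$. In this case the path survives.

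\paragraph{Step 2: the law given survival.}
Let $\bs\omega_t=\bX_t-\bT$, and let $\mathbb W$ be Wiener measure. The function $h_t$ solves the backward heat equation. By Girsanov's theorem and It\^o's formula, given $\bT=T$, a surviving path $\omega$ has density $h_1(T+\omega_1)/\det(T)^b$ with respect to $\mathbb W$. Multiplying by $w_\theta(T)$ cancels the denominator. Substitute $X=T+\omega_1$. Conditioned on survival, the pair $(\bX_1,\bs\omega)$ then has law proportional to
\[
1[X-\omega_1+\omega_t\in\calU\text{ for all }t\le1]\cdot\underbrace{1[X\in\calU]\,h_1(X)e^{-\tr(\theta X)}\,dX}_{\propto\ \mu(dX)}\cdot\underbrace{e^{\tr(\theta\omega_1)}\,\mathbb W(d\omega)}_{\propto\ \mathbb W_\theta(d\omega)}.
\]
Here $\mu$ is a probability measure, and $\mathbb W_\theta$ is the law of the path $t\theta+\bG_t$, whose endpoint is the desired output. It remains to show that the first indicator equals $1$ with probability at least $1-2\delta$ under $\mu\times\mathbb W_\theta$. Except with probability $\delta$, we have $\|\omega_1-\omega_t\|\le3\sqrt b$ for all $t$. So it suffices to prove that $\mu(X\succ6\sqrt b\,I)\ge1-\delta$.

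\paragraph{Step 3: the smallest eigenvalue under $\mu$.}
For a unit vector $v$, let
\[
A_v=\Big\{X\in\calU\;:\;v^\dagger(X+3\sqrt b\,I)^{-1}v\ge\frac1{18\sqrt b}\Big\}.
\]
Suppose $X\in\calU$ has an eigenvalue which is at most $6\sqrt b$. Then $\|(X+3\sqrt b\,I)^{-1}\|\ge1/(9\sqrt b)$. Hence $X\in A_v$ for some $v$ in a fixed $1/4$-net of size at most $9^{2d}$.

Let $s=126\sqrt b$. For $X\in A_v$ and $|y|<3\sqrt b$,
\[
\frac{\det(X+svv^\dagger-yI)}{\det(X-yI)}=1+s\,v^\dagger(X-yI)^{-1}v\ge8.
\]
By Lemma~\ref{lem:hermite}, translating $X$ by $svv^\dagger$ multiplies $h_1$ by at least $8^b$. It multiplies $e^{-\tr(\theta X)}$ by at least $e^{-b}$. So the density of $\mu$ grows by a factor of at least $(8/e)^b\ge e^b$. Since the translate of $A_v$ has probability at most $1$, we get $\mu(A_v)\le e^{-b}$. The union bound now gives $9^{2d}e^{-b}\le\delta$.
\end{proof}

\subsection{From Wishart to Poisson}

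When $\theta$ is a multiple of the identity, the trace of~\eqref{eq:wp} below is the relation between random words and the Laguerre ensemble found by Tracy and Widom~\cite{TW01}.

\begin{lemma}\label{lem:wp}
Let $a\ge C_0L$. There is a channel which takes $\Wis_a(\theta)$ to within $\delta$ of $\Poi(\theta)$ for all $0\prec\theta\prec\frac a2I$.
\end{lemma}

\begin{proof}
Let $b=a-d$ and $\bT\sim\Wis_a(\theta)$. We first recall the inverse Wishart moments~\cite{GLM03}:
\begin{equation}\label{eq:inverse}
\E\,\nu_\lambda(\bT^{-1})=\nu_\lambda(\theta)/[b]_\lambda\qquad\text{for }\lambda_1\le b.
\end{equation}
To verify this, conjugate to reduce to $\theta=I$. The left side is then a scalar by Schur's lemma, so we may evaluate it using~\eqref{eq:keyl}. By the Bartlett decomposition, the ratios $\mathrm{pm}_{i-1}(\bT^{-1})/\mathrm{pm}_i(\bT^{-1})$ are independent Gamma variables of shapes $b+i$. The moment of order $-\lambda_i$ of the $i$-th ratio is $\prod_{j\le\lambda_i}(b+i-j)^{-1}$, which proves~\eqref{eq:inverse}.

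On input $T\succ I$, set $A=(T-I)^{-1}$ and prepare
\[
\omega_T=\det(I+A)^{-b}\bigoplus_{k\ge0}\frac1{k!}\sum_{\lambda\vdash k,\ \lambda_1\le b}[b]_\lambda\,\Pi_\lambda A^{\otimes k}.
\]
This operator is positive, and it has trace $1$ by~\eqref{eq:cauchy}. Since $\det(I+A)=\det(T)/\det(T-I)$, we have $w_\theta(T)\det(I+A)^{-b}=e^{-\tr\theta}w_\theta(T-I)$. Applying~\eqref{eq:inverse} in the variable $T-I$ gives
\begin{equation}\label{eq:wp}
\E\big[1[\bT\succ I]\,\omega_{\bT}\big]=e^{-\tr\theta}\bigoplus_{k\ge0}\frac1{k!}\sum_{\lambda\vdash k,\ \lambda_1\le b}\Pi_\lambda\theta^{\otimes k}\preceq\Poi(\theta).
\end{equation}
The left side has trace $\Pr[\bT\succ I]$, which is at least $1-\delta$ by Fact~\ref{fact:tails}(c).
\end{proof}

\section{Squaring and emitting}

We now combine the three conversions into the two tools used in Part~IV. Below, $C_2,C_3\ge1$ are absolute constants.

\begin{proposition}[Squaring]\label{prop:square}
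Let $R\ge L$. There is a channel which takes $Z+\bGamma$ to within $5\delta$ of $ZZ^\dagger+\sqrt{C_2R}\,\bG$ for all $Z\in\C^{d\times d}$ with $\|Z\|^2\le R$.
\end{proposition}

\begin{proof}
Let $b=\lceil C_1R\rceil$, $a=b+d$, and $s=K\sqrt R$, where $K$ is a large absolute constant. Put the input and its adjoint in the off-diagonal blocks of a $2d\times2d$ matrix. In each diagonal block, put $sI$ plus a fresh GUE matrix. The result is a GUE matrix of size $2d$ shifted by
\[
\Theta=\begin{pmatrix}sI&Z^\dagger\\ Z&sI\end{pmatrix}\succeq(K-1)\sqrt R\,I.
\]
We have $a\ge2d$, and for large $K$ we have $(K-1)\sqrt R>2\sqrt{a+2d}+C_0\sqrt{2L}$. So Lemma~\ref{lem:gw}, in dimension $2d$, gives a sample from $\Wis_a(\Theta)$.

The lower right block of this sample has law $\Wis_a(\theta)$, where $\theta=sI-ZZ^\dagger/s$ satisfies $0\prec\theta\preceq sI$. Rescale it to $\Wis_a(\theta/(126K))$, apply Lemma~\ref{lem:wg}, and multiply by $126K$. This gives $\theta+126K\bG$. Finally, multiply by $-s$ and add $s^2I$. As $\bG$ is symmetric in law, the claim holds with $C_2=(126K^2)^2$.
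\end{proof}

\begin{proposition}[Emitting]\label{prop:emit}
Let $v\ge L$. There is a channel which takes $\mu+\sqrt v\,\bG$ to within $2\delta$ of $\Poi(\mu+C_3vI)$ for all Hermitian $\mu$ with $\|\mu\|\le v$.
\end{proposition}

\begin{proof}
Let $\theta=\mu+C_3vI$ and $a=\lceil2(C_3+2)v\rceil$. From the input we can form $\theta/\sqrt v+\bG$. For large $C_3$, we have $a\ge C_0L$ and
\[
\theta/\sqrt v\succeq(C_3-1)\sqrt v\,I\succ(2\sqrt{a+d}+C_0\sqrt L)I.
\]
Lemma~\ref{lem:gw} gives $\Wis_a(\theta/\sqrt v)$, which we rescale to $\Wis_a(\theta)$. Since $\theta\prec\frac a2I$, Lemma~\ref{lem:wp} finishes the proof.
\end{proof}

\part{Proofs of the main theorems}

Throughout this part, we set
\[
\eta=\epsilon/10,\qquad R=C_0^2L,\qquad v=C_2R/\eta^2=O(L/\epsilon^2).
\]
Both proofs use the following step. Heterodyne the state $\ket{\sqrt\eta Z}$, apply Proposition~\ref{prop:square}, and divide by $\eta$. To within $5\delta$, this performs
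\begin{equation}\label{eq:tap}
\ket{\sqrt\eta Z}\longmapsto ZZ^\dagger+\sqrt v\,\bG\qquad\text{whenever }\eta\|Z\|^2\le R.
\end{equation}

\section{From copies to a Gaussian matrix}

\begin{proof}[Proof of Theorem~\ref{thm:forward}]
Let $t=n/(1+3\eta)$. Since $\gamma_n\le1$, a Poisson variable of mean $(1+2\eta)t$ exceeds $n$ with probability $e^{-\Omega(\eta^2n)}\le\delta$. So we may assume that the input is $\Poi((1+2\eta)t\rho)$. Fact~\ref{fact:poisson}(c) and beam splitters convert it into the mixture of
\[
\ket{\bs B}\,\ket{\sqrt\eta\bs B}\,\ket{\sqrt\eta\bs B},\qquad \bs B=\sqrt{t\rho}\,\bs U.
\]
Heterodyne the second factor and divide by $\sqrt\eta$, obtaining $\bs B_0=\bs B+\bGamma/\sqrt\eta$. Put $\bZ=\bs B-\bs B_0$. By Fact~\ref{fact:tails}(a), we have $\eta\|\bZ\|^2\le R$ except with probability $\delta$. By linearity, it suffices to analyze the remaining steps for fixed values $B,B_0$ satisfying this bound. These steps will depend only on $B_0$.

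Displace the third factor to $\ket{\sqrt\eta Z}$ and apply~\eqref{eq:tap}. Up to error $5\delta$, we now hold $\ket B$ together with an independent classical matrix $\bs D=ZZ^\dagger+\sqrt v\,\bG$. Using Fact~\ref{fact:gauss}(a), keep the observables
\[
X(O)=\frac1t\Big(Y(OB_0)-\tr(OB_0B_0^\dagger)+\tr(O\bs D)\Big).
\]
By~\eqref{eq:coherent}, the mean of $Y(OB_0)$ is $\tr(O(BB_0^\dagger+B_0B^\dagger))$. So~\eqref{eq:expand} shows that $X(O)$ has mean $\tr(OBB^\dagger)/t=\tr(O\rho)$. The covariance of $X(O),X(O')$ is $\tr((B_0B_0^\dagger+vI)OO')/t^2$. The output is therefore $\Gau(\rho,\Sigma/n)$, where
\[
\Sigma=\frac n{t^2}(B_0B_0^\dagger+vI)\succ0
\]
is known to the algorithm. Finally, $B_0B_0^\dagger\preceq(1+\eta)BB^\dagger+(1+1/\eta)ZZ^\dagger$, and so
\[
\Sigma\preceq(1+3\eta)(1+\eta)\rho+O\Big(\frac L{\eta^2n}\Big)I\preceq(1+\epsilon)\rho+\gamma_nI.\qedhere
\]
\end{proof}

\section{From a Gaussian matrix to copies}

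We first need a Gaussian counterpart of random purification. Fix a known matrix $B_0\succ0$, and give $\C^{d\times d}$ the real inner product $\re\tr(P^\dagger P')$. Let $\mathcal H=\{OB_0:O\text{ Hermitian}\}$. Write $P=P_\parallel+P_\perp$ for the decomposition along $\mathcal H$ and $\mathcal H^\perp$, and let $O_P$ be the Hermitian matrix with $P_\parallel=O_PB_0$.

For Hermitian $\Delta$, define $Z_\Delta\in\mathcal H$ by requiring that $2\re\tr(P^\dagger Z_\Delta)=\tr(O_P\Delta)$ for all $P$. Let $\bs\Xi$ be a centered Gaussian in $\mathcal H^\perp$ with $\Var[2\re\tr(P^\dagger\bs\Xi)]=\frac2\eta\|P_\perp\|_2^2$.

\begin{lemma}[Lifting]\label{lem:lift}
The matrix $\bZ=Z_\Delta+\bs\Xi$ always satisfies $\bZ B_0+B_0\bZ^\dagger=\Delta$. Moreover, there is a channel which, for all $\Delta$, takes $\Gau(\Delta,B_0^2/(1+\eta)^2)$ exactly to the mixture of the coherent states $\ket{\sqrt{1+\eta}\,\bZ}$.
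\end{lemma}

\begin{proof}
For every Hermitian $O$, we have $\tr(O(\bZ B_0+B_0\bZ^\dagger))=2\re\tr((OB_0)^\dagger\bZ)=\tr(O\Delta)$. This proves the first claim.

By~\eqref{eq:coherent} and Fact~\ref{fact:gauss}(b), the mixture is a Gaussian state. In it, the observables $Y(P)/\sqrt{1+\eta}$ have means $\tr(O_P\Delta)$ and covariance
\[
\frac{\tr(P^\dagger P')}{1+\eta}+\frac2\eta\re\tr(P_\perp^\dagger P'_\perp).
\]
The input observables $X(O_P)$ have the same means, and their covariance is $\tr(P_\parallel^\dagger P'_\parallel)/(1+\eta)^2$. By Fact~\ref{fact:gauss}(a), it suffices to compare the two forms on a complex combination of labels with real part $P$ and imaginary part $P'$. That is, we need
\[
\frac{\|P_\parallel+iP'_\parallel\|_2^2}{(1+\eta)^2}\le\frac{\|P+iP'\|_2^2}{1+\eta}+\frac2\eta\big(\|P_\perp\|_2^2+\|P'_\perp\|_2^2\big).
\]
Set $x=P+iP'$ and $y=P_\perp+iP'_\perp$. The inequality follows from $\|x-y\|_2^2\le(1+\eta)\|x\|_2^2+(1+1/\eta)\|y\|_2^2$ and $\|y\|_2^2\le2\|P_\perp\|_2^2+2\|P'_\perp\|_2^2$.
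\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:backward}]
Multiply the input by $(1+\eta)n$. It becomes $\Gau(\theta,S)$, where $\theta=(1+\eta)n\rho$ and $S=(1+\eta)^2n\Sigma$. Let $B_0=((1+\eta)^3S)^{1/2}$. Since $(1+\eta)^5\le1+\epsilon$ and $C$ is large, the hypothesis on $\rho$ implies
\begin{equation}\label{eq:room}
\theta\succeq(1+\eta)B_0^2+(C_3+1)vI.
\end{equation}

\paragraph{Step 1: centering.}
Split the input into $\Gau(\theta,(1+\eta)S)\otimes\Gau(\theta,(1+1/\eta)S)$, and measure the second factor to obtain $\widehat{\bs\theta}$. The error $\bs\Delta=\theta-\widehat{\bs\theta}$ is a centered Gaussian with
\[
\Var[\tr(O\bs\Delta)]=2(1+1/\eta)\tr(SO^2)\le\tfrac2\eta\|OB_0\|_2^2.
\]
Subtracting $\widehat{\bs\theta}$ from the first factor leaves $\Gau(\bs\Delta,B_0^2/(1+\eta)^2)$.

\paragraph{Step 2: lifting.}
Apply Lemma~\ref{lem:lift} and a beam splitter to obtain the mixture of $\ket{\bZ}\ket{\sqrt\eta\bZ}$, where $\bZ=Z_{\bs\Delta}+\bs\Xi$. Over the independent choices of $\bs\Delta$ and $\bs\Xi$, the matrix $\bZ$ is a centered Gaussian with
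\[
\Var[2\re\tr(P^\dagger\bZ)]\le\tfrac2\eta\|P_\parallel\|_2^2+\tfrac2\eta\|P_\perp\|_2^2=\tfrac2\eta\|P\|_2^2.
\]
By Fact~\ref{fact:tails}(a), we have $\eta\|\bZ\|^2\le R$ except with probability $\delta$. Fix values $\widehat\theta$ and $Z$ satisfying this bound. The algorithm knows $\widehat\theta$ but not $Z$.

\paragraph{Step 3: three Poisson states.}
We prepare the following states independently.
\begin{enumerate}
\item Displace $\ket Z$ to $\ket{B_0+Z}$ and apply Fact~\ref{fact:poisson}(b). By Lemma~\ref{lem:lift}, this gives $\Poi(B_0^2+\Delta+ZZ^\dagger)$.
\item Apply~\eqref{eq:tap} to $\ket{\sqrt\eta Z}$, negate the result, and apply Proposition~\ref{prop:emit}. Since $\|ZZ^\dagger\|\le v$, this gives $\Poi(C_3vI-ZZ^\dagger)$ to within $7\delta$.
\item Prepare $\Poi(\widehat\theta-B_0^2-C_3vI)$, whose parameter is known. This parameter is positive semidefinite by~\eqref{eq:room}, because
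\[
\theta-\widehat\theta=ZB_0+B_0Z^\dagger\preceq\eta B_0^2+ZZ^\dagger/\eta\preceq\eta B_0^2+vI.
\]
\end{enumerate}
The three parameters add up to $\Delta+\widehat\theta=\theta$, whatever the values of $\widehat\theta$ and $Z$. So Fact~\ref{fact:poisson}(a) yields $\Poi((1+\eta)n\rho)$ to within $O(\delta)$.

The hypothesis on $\rho$ forces $\gamma_n\le1$. Hence this Poisson state contains fewer than $n$ copies with probability $e^{-\Omega(\eta^2n)}\le\delta$. We output the first $n$ of them.
\end{proof}

\end{document}
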